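# On Universality for Sets of Symmetric Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Sets of images, graphs or point clouds have two symmetries: their $n$ elements can be reordered, and a group $H$ acts on all elements at once. The corresponding DSS networks are known to be universal once a set of inputs, of codimension between $1$ and $n$, is excluded, provided that networks for a single element are universal. In this paper we determine how much has to be excluded, for every permutation group $H$. For large $n$, the best codimension is exactly $\kappa n+b$, where $\kappa$ and $b$ depend only on $H$. We give a formula for $\kappa$ and an explicit exclusion set of codimension $\kappa n$. If $H$ is 2-closed then $\kappa\ge2$, and otherwise $\kappa=0$. We further show that nothing has to be excluded, for any $n$, if and only if $H$-equivariant networks are universal and every irreducible representation of $H$ occurs in the representation on a single element. Finally, we compute the best codimension exactly for tables and for sets of graphs.

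## 1. Introduction

Many learning problems take as input an unordered collection of structured objects, such as a burst of photographs or several graphs on the same nodes. Such an input is a matrix $X\in\mathbb R^{n\times d}$ with symmetry group $G=S_n\times H$, where $H\le S_d$ is the symmetry group of one row. Maron et al. (2020) described the linear $G$-equivariant layers and named them Deep Sets for Symmetric elements (DSS) layers. Their main expressivity result is that if $H$-networks are universal, then DSS networks are universal on compact sets that avoid an *exclusion set*.

This result leaves three questions open. Its exclusion set contains every input in which two columns hold the same multiset of values, for instance every set of images with two pixels that are always black. Do these inputs have to be excluded? When can the exclusion set be dropped altogether? And what holds when $H$-networks are not universal, as is the case for graphs?

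We answer these questions. Call a subgroup $F\le H$ *deficient* if some irreducible complex representation of $F$ does not occur in $\mathbb C^d$, and put

$$\delta=\min\{\,d-\#\text{orbits of }F\text{ on }[d]\;:\;F\le H\text{ deficient}\,\},$$

with $\min\emptyset=\infty$. Let $c_n^{\rm eq}$ be the largest codimension of an exclusion set for equivariant networks on sets of size $n$. We prove that

$$c_n^{\rm eq}=n\cdot\min\{c_1^{\rm eq},\delta\}+O_H(1).$$

The term $c_1^{\rm eq}$ accounts for failures that are inherited from single elements. The term $\delta$ accounts for failures that are created by summing over the set.

Our contributions are as follows. (1) We prove invariant and equivariant universality theorems for every $H$, with exclusion sets whose codimension is optimal up to an additive constant. (2) We give a necessary and sufficient condition for universality on all inputs and all set sizes, and show that under it one aggregation step suffices. (3) We show that sets of images with circular translations need no exclusion set, that $n\times d$ tables have best codimension $2(n+d-4)$ for $n,d\ge4$, and that sets of graphs on $k\ge6$ nodes have best codimension $(6k-18)n$.

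## 2. Previous work

**Learning with sets of symmetric elements.** For trivial $H$, universality is due to Zaheer et al. (2017) in the invariant case and to Segol & Lipman (2020) in the equivariant case. Hartford et al. (2018) introduced the layers for $H=S_d$. The work closest to ours is Maron et al. (2020), from which we take the idea of aligning the elements by sums and power sums over the set. Finkelshtein et al. (2025) identified a faulty step in its equivariant proof, revised the argument, and extended it to three permutation symmetries, again with an exclusion set. Dayan et al. (2026) proved that weight-space networks are universal outside a union of hyperplanes, but not everywhere. To our knowledge, no earlier work determines the best codimension of an exclusion set for DSS networks, or the groups for which it can be empty.

**Universality of equivariant networks.** Universality holds for all finite groups if one allows high-order tensors (Maron et al., 2019b) or a regular hidden representation (Ravanbakhsh, 2020). For first-order networks, Maron et al. (2019b) showed that the group must be 2-closed, and Pál (2026) showed that this does not suffice. Li et al. (2022) proved $L^p$ approximation results, which are insensitive to null sets. The reduction of approximation to separation is well established (Chen et al., 2019; Azizian & Lelarge, 2021), and Pacini et al. (2025) proved a general entry-wise version. Our Lemma 1(a) is an instance of this principle. Our main task is to find where separation fails.

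**Color refinement and permutation groups.** The stable algebras below are equitable partitions (Godsil, 1997) in algebraic form. Rigid and orbital algebras correspond to amenable and refinable graphs (Arvind et al., 2017; see also Kiefer et al., 2015). Our extremal tables and graphs use the parity twist of Cai et al. (1992). The relation between irreducible constituents and linear dependence of permutation matrices is classical, and it underlies the dimension formula for permutation polytopes (Guralnick & Perkinson, 2006).

## 3. Preliminaries

### 3.1 Notation and basic definitions

A group $\Gamma\le S_\ell$ acts on $\mathbb R^\ell$ by $(gx)_a=x_{g^{-1}(a)}$, and $P(g)$ is the matrix of $g$. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\odot$ for the entrywise product. The space $\mathrm{Fix}(F)$ of vectors fixed by a subgroup $F$ has dimension equal to the number of $F$-orbits.

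Let $\mathcal L(\Gamma)$ be the space of linear equivariant maps $\mathbb R^\ell\to\mathbb R^\ell$. It is spanned by the indicator matrices of the $\Gamma$-orbits on pairs, so it contains $J$ and is closed under transposition. The group $\Gamma$ is *2-closed* if it contains every permutation that commutes with $\mathcal L(\Gamma)$.

By the Wedderburn decomposition of the group algebra, a subgroup $F$ is deficient exactly when the matrices $P(f)$, $f\in F$, are linearly dependent. In particular, $\delta=\infty$ exactly when $H$ is not deficient.

### 3.2 Invariant and equivariant networks

Fix a continuous non-polynomial activation $\sigma$. A *$\Gamma$-equivariant network* alternates affine equivariant maps $\mathbb R^{\ell\times c}\to\mathbb R^{\ell\times c'}$ with entrywise applications of $\sigma$. The group does not act on the channel index. A *$\Gamma$-invariant network* continues with an invariant affine layer and a multilayer perceptron (MLP). Depth and width are unrestricted.

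Networks are *universal on* a $\Gamma$-invariant compact set $K$ if they uniformly approximate every continuous invariant function $K\to\mathbb R$, respectively every continuous equivariant function $K\to\mathbb R^\ell$. They are *universal* if this holds for all such $K$.

### 3.3 DSS layers

The group $G=S_n\times H$ acts on a matrix $X$ with rows $x_1,\dots,x_n$ so that row $q(i)$ of $(q,h)X$ is $hx_i$. Write $r\otimes v$ for the matrix with entries $r_iv_j$. Theorem 1 of Maron et al. (2020) states that $\mathcal L(G)$ consists of the maps whose $i$-th output row is $L_1x_i+L_2\sum_jx_j$, with $L_1,L_2\in\mathcal L(H)$. Thus $\mathcal L(G)$ is generated by the maps of $\mathcal L(H)$, applied to every row, and by the aggregation

$$\Sigma X=\mathbf 1\otimes\sum_ix_i .$$

### 3.4 Exclusion sets

A set $\mathcal E\subset\mathbb R^\ell$ is an *exclusion set* if networks are universal on every invariant compact set disjoint from $\mathcal E$. Its codimension is $\ell$ minus its Hausdorff dimension, and the empty set has codimension $\infty$. Let $c^{\rm inv}(\Gamma)$ and $c^{\rm eq}(\Gamma)$ be the suprema of these codimensions for the two kinds of networks. We abbreviate $c_n^{\rm inv}=c^{\rm inv}(S_n\times H)$ and $c_n^{\rm eq}=c^{\rm eq}(S_n\times H)$. The case $n=1$ concerns $H$-networks.

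## 4. The features of DSS networks

We study a network through the space of all features that it can compute from one input. We first do so for a general group, and then relate the spaces for $G$ to those for $H$. Full proofs of the lemmas are in Section A of the supplementary material.

### 4.1 Stable algebras

An *algebra* is a subspace $V\subset\mathbb R^\ell$ that contains $\mathbf 1$ and is closed under $\odot$. It consists of the vectors that are constant on the *cells* of a partition of $[\ell]$, so there are finitely many algebras. Let $Q_V$ be the orthogonal projection onto $V$, and let $\Gamma_V$ be the subgroup that fixes $V$ pointwise.

An algebra is *$\Gamma$-stable* if every $L\in\mathcal L(\Gamma)$ maps it into itself. For example, $\mathrm{Fix}(F)$ is stable for every $F\le\Gamma$. We write $A(x)$ for the smallest stable algebra that contains $x$.

A *similarity* on a stable algebra $V$ is an injective linear map $T:V\to\mathbb R^\ell$ such that

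$$T\mathbf 1=\mathbf 1,\qquad T(v\odot w)=Tv\odot Tw,\qquad TLv=LTv\quad(L\in\mathcal L(\Gamma)).$$

Since $T$ commutes with $J$, it preserves sums of entries. It therefore sends the cell indicators of $V$ to cell indicators of $TV$ of the same size, and is the restriction of some permutation in $S_\ell$. We call $V$

- *rigid* if every similarity on $V$ is the restriction of an element of $\Gamma$;
- *orbital* if its cells are the orbits of $\Gamma_V$, that is, $V=\mathrm{Fix}(\Gamma_V)$.

**Lemma 1.** *(a) If $A(x)$ is rigid for every $x\in K$, then invariant networks are universal on $K$. If every such $A(x)$ is also orbital, then so are equivariant networks.*

*(b) With $V$ ranging over stable algebras,*

$$c^{\rm inv}(\Gamma)=\min\{\ell-\dim V: V\text{ is not rigid}\},$$

$$c^{\rm eq}(\Gamma)=\min\{\ell-\dim V: V\text{ is not rigid or not orbital}\}.$$

*Proof idea.* Part (a) follows from the Stone–Weierstrass theorem. For (b), the features of an input $x\in V$ stay in $V$, and no invariant network separates $x$ from $Tx$.

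**Lemma 2.** *If $\Gamma$ is 2-closed, then $c^{\rm inv}(\Gamma)\ge c^{\rm eq}(\Gamma)\ge2$. Otherwise both numbers are $0$.*

### 4.2 From elements to sets

The *column algebra* of a $G$-stable algebra $W\subset\mathbb R^{n\times d}$ is

$$C(W)=\{v\in\mathbb R^d:\mathbf 1\otimes v\in W\}.$$

It is $H$-stable and contains $\sum_iz_i$ for every $Z\in W$. It holds the information that aggregation can pass between elements.

The next definition describes when this information is ambiguous. An $H$-stable algebra $V$ is *flexible* if there is an $H$-stable algebra $U\supseteq V$ such that $Q_V|_U$ is a convex combination of the members of the finite set

$$\{P(h)|_U:h\in H_V\}$$

in more than one way.

**Lemma 3.** *Let $W$ be $G$-stable and $V=C(W)$.*

*(a) $\dim W\le n\dim V$.*

*(b) If $V$ is not flexible and every $H$-stable $U\supseteq V$ is rigid, then $W$ is rigid. If all these $U$ are also orbital, then $W$ is orbital.*

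*Proof idea.* Rows that the network treats alike differ by elements of $H_V$, and the average of these elements acts as $Q_V$. When $V$ is not flexible, this determines the rows up to order.

Conversely, each obstruction for $H$ produces large obstructions for $G$.

**Lemma 4.** *Let $V$ be $H$-stable.*

*(a) The algebra $\mathbb R^n\otimes V$ is $G$-stable with column algebra $V$. If $V$ is not rigid, or not orbital, then the same holds for $\mathbb R^n\otimes V$.*

*(b) If $V$ is flexible, then for some $m$ there is a non-rigid $(S_m\times H)$-stable algebra with column algebra $V$.*

*(c) Let $W$ be $(S_n\times H)$-stable with $C(W)=V$. Appending an arbitrary row from $V$ gives an $(S_{n+1}\times H)$-stable algebra $W^+$ with column algebra $V$ and dimension $\dim W+\dim V$. If $W$ is not rigid, or not orbital, then the same holds for $W^+$.*

### 4.3 Two constants of the group

With $V$ ranging over $H$-stable algebras, define

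$$\kappa^{\rm inv}=\min\{d-\dim V:V\text{ is flexible or not rigid}\},$$

$$\kappa^{\rm eq}=\min\{d-\dim V:V\text{ is flexible, not rigid, or not orbital}\}.$$

**Lemma 5.** *We have*

$$\kappa^{\rm eq}=\min\{c_1^{\rm eq},\delta\}\;\le\;\kappa^{\rm inv}\;\le\;\min\{c_1^{\rm inv},\delta\}.$$

*The two constants are both finite or both infinite. They are at least $2$ if $H$ is 2-closed, and are $0$ otherwise.*

In particular, if $H$-equivariant networks are universal, then both constants equal $\delta$.

## 5. A sharp universal approximation theorem

Let $\mathrm{col}(X)$ be the number of different multisets among the $d$ columns of $X$, and put

$$\mathcal E_r=\{X\in\mathbb R^{n\times d}:\mathrm{col}(X)\le d-r\},\qquad\mathcal E_\infty=\emptyset .$$

For $0\le r<d$, a matrix is in $\mathcal E_r$ exactly when $r$ of its columns are rearrangements of columns among the other $d-r$. Hence $\mathcal E_r$ is a finite union of subspaces of codimension $rn$.

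### 5.1 Invariant functions

**Theorem 1.** *Let $H\le S_d$ be arbitrary and $\kappa=\kappa^{\rm inv}$.*

*(a) For every $n$, $G$-invariant networks are universal on every invariant compact set disjoint from $\mathcal E_\kappa$. Moreover, $\kappa n\le c_n^{\rm inv}\le n\,c_1^{\rm inv}$.*

*(b) If $\kappa<\infty$, there is an integer $b\ge0$ such that $c_n^{\rm inv}=\kappa n+b$ for all sufficiently large $n$.*

*Proof.* Call a $G$-stable algebra *bad* if it is not rigid. By Lemma 3(b) and the definition of $\kappa$,

$$W\text{ bad}\ \Longrightarrow\ d-\dim C(W)\ge\kappa. \tag{1}$$

Let $X\notin\mathcal E_\kappa$. The algebra $C(A(X))$ contains the power sums $\sum_ix_i^{\odot p}$ for $p=1,\dots,n$. These determine the multiset in each column, so $\dim C(A(X))\ge\mathrm{col}(X)>d-\kappa$. By (1), $A(X)$ is not bad. Lemma 1(a) gives universality, and hence the lower bound on $c_n^{\rm inv}$. The upper bound follows from Lemmas 1(b) and 4(a).

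For (b), let $\mathcal V$ be the finite set of column algebras of bad algebras, over all $n$. For $V\in\mathcal V$, let $m_n(V)$ be the largest dimension of a bad algebra with $n$ rows and column algebra $V$. By Lemma 4(c), it is defined for all large $n$, and $m_{n+1}(V)\ge m_n(V)+\dim V$. By Lemma 3(a), the integers

$$b_n(V)=n\dim V-m_n(V)$$

are nonnegative. They are nonincreasing, and so eventually constant. Lemma 1(b) gives, for large $n$,

$$c_n^{\rm inv}=\min_{V\in\mathcal V}\big[\,n(d-\dim V)+b_n(V)\,\big].$$

All slopes $d-\dim V$ are at least $\kappa$ by (1), and the slope $\kappa$ occurs by Lemma 4(a) or 4(b). The claim follows. $\square$

**Relation to Maron et al. (2020).** Their Theorem 2 assumes that $H$-invariant networks are universal, which implies that $H$ is 2-closed. Its exclusion set consists of the matrices with two equal column sums and has codimension $1$. The smaller power-sum set in their supplement still contains $\mathcal E_1$, so its codimension is at most $n$. By Theorem 1 and Lemma 5, 2-closedness alone makes $\mathcal E_2$, of codimension $2n$, an exclusion set. This hypothesis cannot be weakened, since without it $c_n^{\rm inv}=0$. The factor $2$ cannot be increased in general, by Theorem 4(c) below.

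### 5.2 Equivariant functions

**Theorem 2.** *Let $H\le S_d$ be arbitrary and $\kappa=\min\{c_1^{\rm eq},\delta\}$.*

*(a) For every $n$, $G$-equivariant networks are universal on every invariant compact set disjoint from $\mathcal E_\kappa$. Moreover, $\kappa n\le c_n^{\rm eq}\le n\,c_1^{\rm eq}$.*

*(b) If $\kappa<\infty$, there is an integer $b\ge0$ such that $c_n^{\rm eq}=\kappa n+b$ for all sufficiently large $n$.*

*Proof.* By Lemma 5, $\kappa=\kappa^{\rm eq}$. Call an algebra bad if it is not rigid or not orbital. Lemmas 1, 3 and 4 cover this notion, so the proof of Theorem 1 applies unchanged. $\square$

**Relation to the earlier equivariant theorem.** For their Theorem 3, the supplement of Maron et al. (2020) excludes the inputs for which some sum of $n-1$ rows has two equal entries. That set is not an exclusion set in general.

To see this, take $n=d=4$ and $H=S_4$, and write the addition tables of $\mathbb Z_4$ and $\mathbb Z_2^2$ with the symbols $1,2,3,4$. A sum of three rows equals $10\cdot\mathbf 1-x_i$ and has distinct entries. In either table, the four symbol indicators have all row and column sums equal to $1$. They therefore span a stable algebra, and matching them is a similarity between the tables. The tables lie in different orbits, because only in the second do any two rows differ by an involution. By the proof of Lemma 1(b), universality fails on the union of these two orbits.

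With the column-sum exclusion set of their invariant theorem, their equivariant statement is correct and follows from Theorem 2.

### 5.3 Universality on all inputs

**Theorem 3.** *For $H\le S_d$, the following are equivalent.*

1. *$(S_n\times H)$-invariant networks are universal for every $n$.*
2. *$(S_n\times H)$-equivariant networks are universal for every $n$.*
3. *$H$-equivariant networks are universal, and every irreducible complex representation of $H$ occurs in $\mathbb C^d$.*

*If these conditions fail, then both kinds of networks are non-universal for all large $n$. If they hold, then the networks*

$$X\mapsto\rho\Big(\sum_j\phi(x_j)\Big),\qquad X\mapsto\Big(\psi\big(x_i,\sum_j\phi(x_j)\big)\Big)_{i=1}^n \tag{2}$$

*are already universal, where $\phi,\psi$ are multi-channel $H$-equivariant networks and $\rho$ is an $H$-invariant network.*

*Proof.* By Theorems 1 and 2, conditions 1 and 2 say that $\kappa^{\rm inv}=\infty$ and $\kappa^{\rm eq}=\infty$, and a finite constant rules out universality for all large $n$. Condition 3 says that $c_1^{\rm eq}=\delta=\infty$. These statements are equivalent by Lemma 5. The claim about (2) is proved in Section A.6. $\square$

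Thus either one aggregation step gives universality for all set sizes, or no number of steps does.

### 5.4 Examples

An orbit is *regular* if its points have trivial stabilizers. The following theorem is proved in Section B.

**Theorem 4.** *The following hold for both invariant and equivariant networks.*

*(a) If $H$ has a regular orbit on $[d]$, then DSS networks are universal for every $n$.*

*(b) If $H$ has a proper transitive subgroup, then DSS networks are non-universal for all large $n$.*

*(c) If $H=S_d$ and $n,d\ge4$, then $c_n=2(n+d-4)$.*

*(d) If $H=S_k$ acts on $k\times k$ matrices by relabeling nodes and $k\ge6$, then $c_n=(6k-18)n$ for every $n$.*

Part (a) covers sets of images and periodic signals with circular translations. By part (b), enlarging the translation group by reflections or rotations makes an exclusion set unavoidable. Part (c) concerns the tables of Hartford et al. (2018). Part (d) concerns sets of weighted directed graphs, to which the earlier theorems do not apply because $H$-networks are not universal. Section B also shows that the condition in (a) is not necessary.

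## 6. Conclusion

For every element symmetry group, we have found the rate at which the best codimension of an exclusion set grows with the set size, an explicit set that attains this rate, and the condition under which no input has to be excluded. The results concern first-order networks of unrestricted size and give no approximation rates. We have computed the additive constant $b$ for tables and graphs. A general formula for it, and for the smallest set size at which universality fails, remains open.

# Supplementary material

## A. Proofs

### A.1 Proof of Lemma 1

**(a)** A *term* is a map $\mathbb R^\ell\to\mathbb R^\ell$ built from the identity and the constant $\mathbf 1$ by linear combinations, entrywise products, and applications of maps in $\mathcal L(\Gamma)$. Terms are continuous and equivariant, and $A(x)=\{t(x):t\text{ a term}\}$.

Networks approximate every term uniformly on $K$. Indeed, storing intermediate results in channels writes a term as a composition of affine equivariant maps and of continuous maps $\mathbb R^c\to\mathbb R^{c'}$ applied at each position. MLPs with one hidden layer approximate the latter uniformly on compact sets (Leshno et al., 1993). We substitute such MLPs, accurate on compact neighborhoods of the values that occur. Uniform continuity controls the error of the composition.

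Continuous equivariant maps $f:K\to\mathbb R^\ell$ correspond to continuous functions $(x,a)\mapsto f(x)_a$ on the compact Hausdorff space $(K\times[\ell])/\Gamma$. The terms form a unital algebra of such functions. By the Stone–Weierstrass theorem, it suffices to show that they separate points.

Suppose that $t(x)_a=t(y)_{a'}$ for all terms $t$. Applying this to $J(t\odot t)$ gives $\|t(x)\|_2=\|t(y)\|_2$. Hence $t(x)\mapsto t(y)$ is well defined and injective, and it is a similarity on $A(x)$. By rigidity it is the restriction of some $g\in\Gamma$. Then $y=gx$, and $v_a=v_{g^{-1}(a')}$ for all $v\in A(x)$. If $A(x)$ is orbital, some $g'\in\Gamma_{A(x)}$ sends $a$ to $g^{-1}(a')$. Thus $gg'$ sends $(x,a)$ to $(y,a')$, as required.

For the invariant claim, consider the functions $\mathbf 1^Tt$ on $K/\Gamma$. They form a unital algebra, because $(\mathbf 1^Tt)(\mathbf 1^Ts)=\mathbf 1^T(t\odot Js)$, and invariant networks approximate them. If they all agree at $x$ and $y$, then again $\|t(x)\|_2=\|t(y)\|_2$ for all $t$, and rigidity gives $y\in\Gamma x$. So Stone–Weierstrass applies.

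**(b)** By (a), the union of the algebras that appear in each minimum is an exclusion set. It remains to show that every exclusion set $\mathcal E$ has dimension at least $\dim V$, for each such $V$.

Let $T$ be a similarity on $V$ and let $x\in V$. Every channel $N$ of an equivariant network satisfies

$$N(x)\in V,\qquad N(Tx)=TN(x). \tag{3}$$

This follows by induction on the layers. It is clear for linear layers. A bias $w\in\mathrm{Fix}(\Gamma)$ equals $\mathrm{diag}(w)\mathbf 1$ with $\mathrm{diag}(w)\in\mathcal L(\Gamma)$, so $w\in V$ and $Tw=w$. The activation agrees with a polynomial on the finitely many entries of $N(x)$ and $TN(x)$, and $T$ commutes with entrywise polynomials.

If $\lambda$ is an invariant linear functional, then $v\mapsto\lambda(v)\mathbf 1$ belongs to $\mathcal L(\Gamma)$, so $\lambda(Tv)=\lambda(v)$. Consequently, invariant networks agree at $x$ and $Tx$, and so do the sums of the outputs of equivariant networks.

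Let $V^\circ$ be the set of vectors of $V$ that take different values on different cells. It is open and dense in $V$, and each of its members generates $V$ as an algebra.

If $T$ is not the restriction of an element of $\Gamma$, it follows that $Tx\notin\Gamma x$ for $x\in V^\circ$. Neither kind of network can then approximate the function that is $0$ on $\Gamma x$ and $1$ (respectively $\mathbf 1$) on $\Gamma Tx$. So $\mathcal E$ meets $\Gamma x\cup\Gamma Tx$, that is,

$$V^\circ\subset\Gamma\mathcal E\cup T^{-1}(\Gamma\mathcal E).$$

Since $\Gamma$ is finite and $T$ is linear and injective, $\mathcal E$ has Hausdorff dimension at least $\dim V$.

If $V$ is not orbital, choose $v\in\mathrm{Fix}(\Gamma_V)\setminus V$. Each $x\in V^\circ$ has stabilizer $\Gamma_V$, so $gx\mapsto gv$ is a well-defined equivariant function on $\Gamma x$. By (3), equivariant networks cannot approximate it. Hence $V^\circ\subset\Gamma\mathcal E$, and the same bound follows. $\square$

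### A.2 Proof of Lemma 2

The algebra $\mathbb R^\ell$ is orbital, and its similarities are the permutations that commute with $\mathcal L(\Gamma)$. So it is rigid exactly when $\Gamma$ is 2-closed. By Lemma 1(b), it remains to show that for 2-closed $\Gamma$, every stable $V$ of dimension $\ell-1$ is rigid and orbital.

Let $g\in S_\ell$ be any permutation that restricts to a similarity on $V$, and let $L\in\mathcal L(\Gamma)$. Both $V$ and $gV$ are invariant under $L^T$. Hence the lines $V^\perp$ and $gV^\perp$ are invariant under $L$. The eigenvalues of $L$ on these lines are

$$\operatorname{tr}L-\operatorname{tr}(L|_V)\quad\text{and}\quad\operatorname{tr}L-\operatorname{tr}(L|_{gV}).$$

They are equal, because $g$ intertwines $L|_V$ and $L|_{gV}$. So $g$ commutes with $L$ on $V^\perp$ as well as on $V$, and therefore $g\in\Gamma$. This proves rigidity.

The algebra $V$ has one cell of size two, and its other cells are singletons. The transposition of that cell restricts to the identity on $V$, so it lies in $\Gamma$ by the same argument. Hence $V$ is orbital. $\square$

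### A.3 Proof of Lemma 3

**(a)** Choose one column in each cell of $V$, and suppose that $Z\in W$ vanishes on these columns. Then $\sum_iz_i\odot z_i$ belongs to $V$ and vanishes at a point of every cell. It is therefore zero, and $Z=0$. So restriction to the $n\dim V$ chosen entries is injective on $W$.

**(b)** Let $T$ be a similarity on $W$. Since $T$ commutes with $\Sigma$, we have $T(\mathbf 1\otimes v)=\mathbf 1\otimes T_0v$ for an $H$-similarity $T_0$ on $V$. Call $T$ *aligned* if $T_0$ is the identity. As $V$ is rigid, every similarity becomes aligned after composition with some $(\mathrm{id},h)\in G$. Rigidity of $W$ thus follows from the next claim.

*Claim. Every aligned similarity $T$ on $W$ is the restriction of a row permutation.*

*Step 1: row classes.* Call the cells of the algebra $\{r\in\mathbb R^n:r\otimes\mathbf 1\in W\}$ *row classes*. Fix a row class $I$ and put $e=\mathbf 1_I\otimes\mathbf 1$. The matrix $Te$ has entries in $\{0,1\}$ and the same sum as $e$. It is constant along each row, because $T$ commutes with applying $J$ to every row. So $Te=\mathbf 1_{I'}\otimes\mathbf 1$ with $|I'|=|I|$. As $I$ varies, the sets $I'$ partition $[n]$.

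Let $Z\in e\odot W$. Applying $J$ to every row of $Z\odot Z$ gives a member of $W$ with rows $\|z_i\|_2^2\mathbf 1$. This member must be $\lambda e$ for a scalar $\lambda$. The same operations applied to $TZ$ give $\lambda Te$. Hence

$$\|z_i\|_2=\|(TZ)_{i'}\|_2\qquad\text{for all }i\in I,\ i'\in I'.$$

In particular, each of the maps $Z\mapsto z_i$ and $Z\mapsto(TZ)_{i'}$ is injective on $e\odot W$.

*Step 2: rows differ by elements of $H_V$.* Fix $i_0\in I$. The space $U=\{z_{i_0}:Z\in e\odot W\}$ is an $H$-stable algebra containing $V$. Let $\iota:U\to e\odot W$ be the inverse of $Z\mapsto z_{i_0}$. By Step 1, the maps

$$u\mapsto(\iota u)_i\quad(i\in I),\qquad u\mapsto(T\iota u)_{i'}\quad(i'\in I')$$

are $H$-similarities on $U$. They fix each $v\in V$, since $\iota v=e\odot(\mathbf 1\otimes v)$ and $T\iota v=Te\odot(\mathbf 1\otimes v)$. As $U$ is rigid, they are the restrictions of elements $h_i$ and $h'_{i'}$ of $H_V$.

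*Step 3: counting rows.* For $u\in U$, the vector $s=\sum_{i\in I}h_iu$ is the sum of the rows of $\iota u$, so $s\in V$. Since $Q_VP(h)=Q_V$ for $h\in H_V$, we get $s=Q_Vs=|I|\,Q_Vu$. Alignment gives $\Sigma T\iota u=T\Sigma\iota u=\Sigma\iota u$, so the rows of $T\iota u$ have the same sum. Therefore

$$\frac1{|I|}\sum_{i\in I}P(h_i)|_U=Q_V|_U=\frac1{|I|}\sum_{i'\in I'}P(h'_{i'})|_U .$$

Because $V$ is not flexible, the two sums contain the same maps with the same multiplicities. So there is a bijection $q:I\to I'$ with $(TZ)_{q(i)}=z_i$ for all $Z\in e\odot W$. This extends to all $Z\in W$, since $T(e\odot Z)=Te\odot TZ$. Combining these bijections over all row classes proves the claim.

*Orbits.* Assume now that the algebras $U$ are also orbital, and let $(i,j)$ and $(i',j')$ lie in one cell of $W$. Then $i$ and $i'$ lie in one row class. Step 2 with $i_0=i$ gives $h\in H_V$ such that $z_{i'}=hz_i$ for all $Z\in W$. Hence $u_j=u_{h^{-1}(j')}$ for all $u\in U$. Since $U$ is orbital, we may multiply $h$ on the right by an element of $H_U$ and assume that $h(j)=j'$.

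The restriction of $(\mathrm{id},h)$ to $W$ is an aligned similarity. By the claim, $(p,h)\in G_W$ for some $p\in S_n$. Then $z_{p(i)}=hz_i=z_{i'}$ for all $Z\in W$, so exchanging rows $p(i)$ and $i'$ also fixes $W$ pointwise. The composition of these two elements of $G_W$ sends $(i,j)$ to $(i',j')$. Hence $W$ is orbital. $\square$

### A.4 Proof of Lemma 4

**(a)** Stability and the value of the column algebra follow from Section 3.3. If $T$ is a similarity on $V$, then applying $T$ to every row is a similarity on $\mathbb R^n\otimes V$. If the latter is the restriction of $(q,h)$, evaluation at $\mathbf 1\otimes v$ shows that $T$ is the restriction of $h$. So non-rigidity is inherited. The pointwise stabilizer of $\mathbb R^n\otimes V$ is $\{\mathrm{id}\}\times H_V$, whose fixed space is $\mathbb R^n\otimes\mathrm{Fix}(H_V)$. So failure to be orbital is inherited too.

**(b)** Let $U$ witness that $V$ is flexible. The coefficient vectors of the convex combinations that equal $Q_V|_U$ form a polytope. It is defined by rational constraints, as one sees by evaluating on the cell indicators of $U$. It has more than one point, and so has infinitely many rational points.

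The finite group $H_V$ permutes the maps $P(h)|_U$ by left multiplication, and so acts on coefficient vectors. Choose two rational points of the polytope in different orbits. Clearing denominators gives lists $h_1,\dots,h_m$ and $h'_1,\dots,h'_m$ in $H_V$ with

$$\sum_ih_iu=mQ_Vu=\sum_ih'_iu\qquad(u\in U).$$

Define

$$W=\{(h_1u,\dots,h_mu):u\in U\},\qquad T(h_1u,\dots,h_mu)=(h'_1u,\dots,h'_mu).$$

Then $W$ is an algebra that is closed under applying $\mathcal L(H)$ to every row. It contains $\mathbf 1\otimes V$, and the rows of each of its members sum to a vector of $V$. So $W$ is stable and $C(W)=V$.

The map $T$ is injective, respects products and row-wise maps, preserves the sum of the rows, and fixes $\mathbf 1\otimes V$. It is therefore a similarity. If it were the restriction of $(q,h)$, then $h\in H_V$ and $P(h'_{q(i)})|_U=P(hh_i)|_U$ for all $i$. The two coefficient vectors would then lie in one orbit, a contradiction.

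**(c)** The algebra $W^+=\{(Z;v):Z\in W,\ v\in V\}$ is closed under row-wise maps and contains $\mathbf 1\otimes V$. The rows of each of its members sum to a vector of $V$. So it is stable with column algebra $V$, and its dimension is as stated.

A similarity $T$ on $W$ induces $T_0$ on $V$ as in Section A.3, and the rows of $TZ$ sum to $T_0\sum_iz_i$. Hence $T^+(Z;v)=(TZ;T_0v)$ is a similarity on $W^+$. A group element that restricts to $T^+$ fixes $(0;\mathbf 1)$. It therefore fixes the index $n+1$ and restricts to $T$ on the first $n$ rows. So if $W^+$ is rigid, then $W$ is rigid.

Taking $T=\mathrm{id}$ shows that the pointwise stabilizer of $W^+$ acts on the first $n$ rows through $G_W$. The cells of $W$ are cells of $W^+$. So if $W^+$ is orbital, then $W$ is orbital. $\square$

### A.5 Proof of Lemma 5

In any linear relation among maps $P(h)|_U$, the coefficients sum to zero, by evaluation at $\mathbf 1$. So a convex combination of linearly dependent such maps, with all coefficients positive, can be perturbed without changing its value.

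*Upper bounds.* Let $F$ be deficient and $V=\mathrm{Fix}(F)$. Then $F\le H_V$ and $Q_V=|F|^{-1}\sum_{f\in F}P(f)$. By the observation above, $V$ is flexible with $U=\mathbb R^d$. Together with Lemma 1(b), this gives $\kappa^{\rm inv}\le\min\{c_1^{\rm inv},\delta\}$ and $\kappa^{\rm eq}\le\min\{c_1^{\rm eq},\delta\}$. The inequality $\kappa^{\rm eq}\le\kappa^{\rm inv}$ holds by definition.

*Lower bound.* If $V$ is not rigid or not orbital, then $d-\dim V\ge c_1^{\rm eq}$. Now let $V$ be flexible with witness $U$. If $U$ is not orbital, then $d-\dim V\ge d-\dim U\ge c_1^{\rm eq}$.

If $U$ is orbital, then $Q_U=|H_U|^{-1}\sum_{h\in H_U}P(h)$. Flexibility gives a nontrivial relation $\sum_ta_tP(h_t)Q_U=0$, where the $h_t\in H_V$ lie in different left cosets of $H_U$. Expanding $Q_U$ gives a nontrivial relation among the matrices of $H_V$. So $H_V$ is deficient, and

$$d-\dim V\ge d-\dim\mathrm{Fix}(H_V)\ge\delta .$$

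This proves $\kappa^{\rm eq}=\min\{c_1^{\rm eq},\delta\}$.

*Finiteness.* It suffices to show that if some stable $U$ is not orbital, then $\mathrm{Fix}(H)$ is flexible. Every stable algebra contains $\mathrm{Fix}(H)$, as noted in Section A.1.

Since $\mathcal L(H)$ is closed under transposition, it preserves $U^\perp$, and so it commutes with $Q_U$. The double centralizer theorem for the semisimple algebra spanned by the $P(h)$ gives $Q_U=\sum_ha_hP(h)$ for some real $a_h$.

Suppose that the distinct maps $P(h)|_U$ were linearly independent. As $Q_U|_U$ is the identity, the $a_h$ would sum to $1$ over $H_U$ and to $0$ over every other left coset. Then $Q_Uv=v$ for all $v\in\mathrm{Fix}(H_U)$, and $U$ would be orbital. So these maps are dependent. Their uniform average is $Q_{\mathrm{Fix}(H)}|_U$, and hence $\mathrm{Fix}(H)$ is flexible.

*The 2-closed case.* A subgroup with at least $d-1$ orbits is trivial or generated by a transposition, and is not deficient. So $\delta\ge2$, and the last assertion follows from Lemma 2. $\square$

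### A.6 One aggregation step in Theorem 3

Assume condition 3. By Lemma 1(b), all $H$-stable algebras are rigid and orbital. The proof of Lemma 1(a) applies unchanged to inputs with several channels, if terms may start from any input channel. Hence $H$-networks are universal for any numbers of input and output channels. By uniform continuity, it suffices to prove that the maps (2) are dense when $\phi,\psi,\rho$ range over all continuous maps with the stated symmetries.

Both families in (2) are unital algebras, since maps $\phi$ can be concatenated. We verify the separation hypothesis of Stone–Weierstrass.

Fix $X$ and $Y$, and let $\Omega$ be the finite union of the $H$-orbits of their rows. For $s\in\Omega$, choose a continuous $\beta_s:\mathbb R^d\to\mathbb R$ that is $1$ at $s$ and $0$ on the rest of $\Omega$. Put

$$\phi_s(z)=\sum_{g\in H}\beta_s(g^{-1}z)\,P(g)\in\mathbb R^{d\times d},$$

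and regard the columns as channels. Then $\phi_s(hz)=P(h)\phi_s(z)$. If all rows of $Z$ lie in $\Omega$, then

$$\sum_i\phi_s(z_i)=\sum_{g\in H}\#\{i:z_i=gs\}\,P(g).$$

The matrices $P(g)$ are linearly independent, so this sum determines how many rows equal $s$. Let $\phi=(\phi_s)_{s\in\Omega}$ and $\Phi(Z)=\sum_i\phi(z_i)$. It follows that $h\Phi(X)=\Phi(Y)$ implies $(q,h)X=Y$ for some $q\in S_n$. Continuous invariant functions $\rho$ separate $H$-orbits, so the first family separates $G$-orbits.

Suppose that the second family does not separate $(X,i,j)$ from $(Y,i',j')$. Since $\psi$ is arbitrary, some $h\in H$ sends $(x_i,\Phi(X),j)$ to $(y_{i'},\Phi(Y),j')$. Then $(q,h)X=Y$ for some $q$. As $hx_i=y_{i'}$, we can choose $q$ with $q(i)=i'$. So the two triples lie in one $G$-orbit. $\square$

## B. Examples

We prove Theorem 4 after two lemmas. The first expresses in our language the universality of networks with a regular hidden representation (Ravanbakhsh, 2020).

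**Lemma 6.** *If $\Gamma\le S_\ell$ has a regular orbit, then every $\Gamma$-stable algebra is rigid and orbital, and no subgroup of $\Gamma$ is deficient.*

*Proof.* Let $o$ have trivial stabilizer, and let $e_1,\dots,e_\ell$ be the standard basis. The vectors $P(g)e_o$ are linearly independent, so the matrices $P(g)$ are too.

For $j\in[\ell]$, the map $L_j=\sum_ge_{g(o)}e_{g(j)}^T$ is equivariant and satisfies $(L_jv)_{g(o)}=v_{g(j)}$. Let $T$ be a similarity on $V$. The unital homomorphism $v\mapsto(Tv)_o$ is evaluation at some point. Since $T$ fixes the indicator of $\Gamma o$, this point is $g(o)$ for some $g\in\Gamma$. Then

$$(Tv)_j=(L_jTv)_o=(TL_jv)_o=(L_jv)_{g(o)}=v_{g(j)},$$

so $T$ is the restriction of $g^{-1}$.

For $T=\mathrm{id}$, this computation shows that the cell of $o$ is $\Gamma_Vo$. Hence $V$ contains $L_j^T\mathbf 1_{\Gamma_Vo}=\sum_{g\in\Gamma_V}e_{g(j)}$ for every $j$. These vectors span $\mathrm{Fix}(\Gamma_V)$. $\square$

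**Lemma 7.** *Let $W\subset\mathbb R^{n\times d}$ be an algebra and $n\ge2a$. Partition the rows into at most $n-a$ classes and the columns into at most $d-a$ classes. Suppose that $W$ contains the indicator of each block $I\times D$ formed by a row class and a column class. Suppose also that the row sums and column sums of every member of $W$ are constant on classes. Then $\dim W\le(n-a)(d-a)+a^2$.*

*Proof.* Let $Z\in W$ be supported on $I\times D$. The hypothesis, applied to $Z\odot Z$, shows that $Z=0$ as soon as one row or one column of this block vanishes. So the block contributes at most $\min(|I|,|D|)$ to the dimension.

Let $r_t$ and $s_t$ count the row classes and column classes of size at least $t$. Both sequences are nonincreasing, with sums $n$ and $d$. Therefore

$$\dim W\le\sum_tr_ts_t\le r_1s_1+(n-r_1)s_2\le(n-a)s_1+as_2\le(n-a)s_1+a(d-s_1).$$

The last expression is nondecreasing in $s_1$, and $s_1\le d-a$. $\square$

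**Sets of images: parts (a) and (b).** Part (a) follows from Lemmas 1 and 6 and Theorem 3. For (b), let $F<H$ be transitive and $h\in H\setminus F$. Then

$$\sum_{f\in F}P(f)=\frac{|F|}{d}J=\sum_{f\in F}P(hf).$$

So $H$ is deficient, and Theorem 3 applies.

**Tables: part (c).** For $H=S_d$, every algebra is rigid and orbital. Since $H$ is 2-closed, $\kappa^{\rm eq}\ge2$. Let $W$ be $G$-stable and not rigid or not orbital. By (1), in its equivariant form, $C(W)$ has at most $d-2$ cells. Exchanging the roles of rows and columns shows that $W$ has at most $n-2$ row classes. Lemma 7 with $a=2$ gives $\dim W\le(n-2)(d-2)+4$. Hence $c_n^{\rm inv}\ge c_n^{\rm eq}\ge2(n+d-4)$.

For the reverse inequality, let $W$ be the fixed space of the involution that applies $(1\,2)(3\,4)$ to both rows and columns. Its dimension is

$$\tfrac12\big(nd+(n-4)(d-4)\big)=nd-2(n+d-4).$$

The upper left $4\times4$ corner consists of four $2\times2$ blocks, each with two cells. Let $T$ exchange the values on the two cells of one block. It is an algebra automorphism of $W$ that preserves row and column sums. It also fixes each member of $W$ that is constant along rows or along columns. So it commutes with $\mathcal L(G)$ and is a similarity.

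An element of $G$ that restricts to $T$ must preserve the pairs $\{1,2\}$ and $\{3,4\}$, of rows and of columns. It exchanges the cells of a block exactly when it swaps one, but not both, of the two pairs that define the block. This happens for an even number of the four blocks, a contradiction. So $W$ is not rigid, and $c_n^{\rm inv}\le2(n+d-4)$.

**Sets of graphs: part (d).** Here $d=k^2$. By Maron et al. (2019a), $\mathcal L(H)$ is spanned by the identity, transposition, and thirteen further maps. Nine of these copy the diagonal, the row sums or the column sums onto the diagonal, along rows or along columns. The other four copy the trace or the total sum onto the diagonal or onto all entries.

Let $V$ be $H$-stable. Call the cells of $\{v\in\mathbb R^k:\mathrm{diag}(v)\in V\}$ *node classes*. Then $V$ contains the indicators of the blocks formed by node classes, and the row and column sums of its members are constant on node classes. If there are at most $k-3$ classes, Lemma 7 with $a=3$ gives $d-\dim V\ge6k-18$.

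Otherwise, the group $\Lambda$ of node permutations that preserve each class is trivial, $S_2$, $S_2\times S_2$ or $S_3$. In each case it has a regular orbit on ordered pairs of nodes. Two quadruples of nodes lie in the same $\Lambda$-orbit exactly when they have the same equality pattern and corresponding entries lie in the same classes. So $\mathcal L(\Lambda)$ is spanned by the maps

$$Z\mapsto E\odot L(E'\odot Z),$$

where $L\in\mathcal L(H)$ and $E,E'$ are block indicators. Thus $V$ is $\Lambda$-stable.

An $H$-similarity on $V$ sends the diagonal indicators of the node classes to those of a partition with the same sizes. After composition with an element of $H$, it fixes them. It then fixes all block indicators and is a $\Lambda$-similarity. By Lemma 6, $V$ is rigid and orbital for $\Lambda$, and hence for $H$. If $V=\mathrm{Fix}(F)$ in this case, then $F\le\Lambda$, so $F$ is not deficient.

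We conclude that $c_1^{\rm eq}$ and $\delta$ are both at least $6k-18$. Theorem 2 gives $c_n^{\rm inv}\ge c_n^{\rm eq}\ge(6k-18)n$.

For the reverse inequality, let $V$ be the fixed space of $(1\,2)(3\,4)(5\,6)$. Its dimension is

$$\tfrac12\big(k^2+(k-6)^2\big)=k^2-(6k-18).$$

Let $T$ exchange the two cells of the block $\{1,2\}\times\{3,4\}$, and also the two cells of its transpose. Then $T$ commutes with transposition and preserves the diagonal, the row sums and the column sums. It fixes every member of $V$ that is diagonal, constant along rows or constant along columns. So it is a similarity.

A node permutation that restricts to $T$ preserves the three pairs $\{1,2\},\{3,4\},\{5,6\}$. As in part (c), it exchanges the cells of an even number of the three blocks above the diagonal that join different pairs. But $T$ does so for exactly one. Hence $V$ is not rigid and $c_1^{\rm inv}\le6k-18$. Theorem 1(a) gives $c_n^{\rm inv}\le(6k-18)n$. This completes the proof of Theorem 4. $\square$

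**Universality without a regular orbit.** Let $H=\mathbb Z_2^3$ act on the disjoint union of the sets $H/F$, where $F$ ranges over its seven subgroups of order two. Then $d=28$ and no orbit is regular. For a character $\chi$ that is trivial on $F$, let $v_{\chi,F}$ equal $\chi$ on $H/F$ and zero elsewhere. These vectors form a basis, and every character of $H$ occurs.

The space $\mathcal L(H)$ contains each map that sends $v_{\chi,F}$ to $v_{\chi,F'}$ and annihilates the other basis vectors. So a stable algebra $V$ is spanned by all $v_{\chi,F}$ with $\chi$ in some set $\Xi$, and a similarity multiplies $v_{\chi,F}$ by a nonzero scalar $\epsilon(\chi)$.

Any two characters are trivial on a common $F$, and $v_{\chi,F}\odot v_{\chi',F}=v_{\chi\chi',F}$. Hence $\Xi$ is a group and $\epsilon$ is a character of $\Xi$, so $\epsilon(\chi)=\chi(h)$ for some $h\in H$. Thus $V$ is rigid. It is also orbital, since it equals $\mathrm{Fix}\big(\bigcap_{\chi\in\Xi}\ker\chi\big)$. By Lemma 1 and Theorem 3, DSS networks for this group are universal for every $n$.
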